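# Near-linear-time carbon footprint optimization for E-Trucks with a small margin per stop

Claude

*Autonomous unpublished manuscript*

**Abstract.** A low-carbon trip for an electric truck requires a route, speeds and charging sessions that respect a deadline and a battery limit. Even feasibility is NP-hard, and the published approximation scheme takes time of order $n^5$ times the square of the number of stations on an $n$-node network. We give a deterministic algorithm whose running time is near-linear in the size of the directed road network. Its plan meets the deadline, the battery limits and any fixed number of driving-time rules exactly. Up to an arbitrarily small additive term, its footprint is at most $1+\varepsilon$ times that of any plan that keeps an $\varepsilon$ margin on battery and driving allowances at departure, after each stop and below full charge. If carbon intensities are constant on each of $K$ time slots, the running time has a factor $K^2$ and does not depend on the number of stops. For arbitrary intensities, a factor $N$ suffices to compete with plans that make $N$ stops. We assume integer times, nonnegative intensities, unrestricted waiting, and terrain whose height differences store at most one battery of energy. One-dimensional charging queries count as single operations.

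---

The emissions of an electric truck (E-Truck) depend on where and when it charges. Su, Lin and Chen [1] formulated the resulting carbon footprint optimization (CFO) problem and showed by simulation that good operation saves a large amount of carbon. Their method makes $N+1$ copies of the road network, one for each stage between stops, and searches for a price of time and a price of energy in each stage. It relies on few stops and on little regenerative braking, and its quality is certified only after a run. They also propose fitting driver rest rules into the stages, at a possible loss of optimality. This leaves a basic question: can one have an a priori guarantee at a cost close to that of reading the network, and are the stages needed?

Published algorithms fall short of this. Su, Lin, Chen and Zeng [2] obtain a footprint within $1+\varepsilon$ of optimal with a battery of size $(1+\varepsilon)B$. Their running time is $O(\varepsilon^{-5}n^5|V_c|^2)$, apart from factors describing the intensities, where $V_c$ is the set of stations. When time is ignored, cheapest plans can be computed exactly in cubic time [7, 8], and Dorfman et al. [8] raise the question of approximation under a time limit. Other work on charging stops uses edge-by-edge rounding [9] or exact search with exponential worst case [10].

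Without stations, CFO contains the restricted shortest path problem [3, 4]. After progress in [5], Ashvinkumar [6] recently solved that problem in near-linear time for any fixed number of resources, with every bound relaxed by $1+\varepsilon$. The resources there are only consumed. A truck's resources are restored many times, partially, and at a cost that depends on the hour.

In this paper we handle such resources in near-linear time while keeping the deadline exact. The algorithm covers speed planning, nonlinear partial charging, regenerative braking with overflow, and limits on driving between rests.

**Paper outline.** "Results" summarizes the guarantees and the two ideas behind them, and "Discussion" describes what remains open. "Methods" gives the model, the algorithm and the formal statements. All proofs are in the Supplementary Information at the end.

## Results

### Carbon-optimized planning without stages

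Since feasibility is NP-hard [1, 2], an efficient algorithm needs some advantage over the plans it competes with. We call a plan *$\varepsilon$-safe* if it remains feasible under two handicaps:

- At departure and after each stop, it writes off $\varepsilon B$ of charge and an $\varepsilon$ fraction of each driving allowance.
- It stores no regenerated energy above $(1-\varepsilon)B$.

Our plans are feasible in the ordinary sense and are compared with $\varepsilon$-safe plans. Table 1 lists the guarantees. There $m$ is the number of road segments and $k-1$ is the fixed number of driving rules. The factor $P=(L/\varepsilon)^{O(k)}$ involves a quantity $L$ that is logarithmic in the network size, the deadline and the inverse of an additive tolerance $\zeta$.

**Table 1 | Guarantees under assumptions (A1)–(A3) of Methods.**

| Task | Compared with | Guarantee | Time |
|---|---|---|---|
| Earliest arrival, with an optional carbon cap per stop | all $\varepsilon$-safe plans obeying the cap | arrives no later | $mP$ |
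| CFO, intensities constant on $K$ slots | all $\varepsilon$-safe plans | factor $1+\varepsilon$, plus $\zeta$ | $K^2mP$ |
| CFO, arbitrary intensities | $\varepsilon$-safe plans with at most $N$ stops | factor $1+\varepsilon$, plus $\zeta$ | $NmP$ |

Our margin is paid at each stop, whereas the extra capacity in [2] is granted once per trip. For trucks that refuel in a fixed time at time-invariant prices and have no driving rules, Corollary 1 gives the once-per-trip guarantee as well.

### Prices that follow the truck's lead

As in [1], we run shortest path searches in which energy has a price measured in time. We stop each search after a small amount of energy has been used, and we continue with every price from a short list.

To see why this suffices, compare our labels with an unknown reference plan. A search may use more energy than the reference, but only if it gains the corresponding amount of time. Choose the price in proportion to the current lead over the reference. Extra energy then multiplies the lead, and the lead cannot exceed the horizon, so the total extra energy is small. Conversely, one search can lose only a fraction of the lead, so the truck is never late. Several resources are handled by dividing the lead among them. This is a multiplicative-weights argument [11].

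### Searches at doubling time scales remove the number of stops

Every station that is reached becomes a new source, and searching the network from each one is too slow. We let a clock advance. Every $\sigma$ ticks, for each power of two $\sigma$, we search from the states reached in the last $\sigma$ ticks. The search looks $2\sigma$ ticks ahead and avoids states reached at least $2\sigma$ ticks ago. Each state therefore takes part in at most four rounds per scale.

An avoided state may cut off the reference path. That state was reached early, however, so a search from it at a larger scale still finishes in time. The scale doubles at each such cut, so only logarithmically many cuts occur between two stops.

Repeating searches in batches to limit rounding error is an idea from incremental shortest paths [12, 13]. The closest result is the source-insertion structure of Górkiewicz and Karczmarz [14], which has a single edge weight and no clock.

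## Discussion

With a margin per stop, the number of stops does not affect the complexity of finding fastest trips, zero-carbon trips, or low-carbon trips under time-invariant intensities. Only the variation of intensity over time still costs a factor, either $K^2$ or $N$. We do not know whether both can be avoided.

The result is theoretical. The exponents in $P$ are large, and we have not implemented the algorithm.

## Methods

### System model

We follow the physical model of [1] and enforce the battery limits at every node, as in [2]. The directed network has $n$ nodes, $m\ge n-1$ edges and stations $V_c$. The truck leaves $o$ at time $0$ with state of charge (SoC) $\beta_0\in[0,B]$ and must reach $d$ by time $T$.

**(A1)** Time is counted in ticks. The deadline and the times at which stops begin and end are integers. Edge $e$ can be traversed in any integer time $t\in[t_e^{lb},t_e^{ub}]$, where $t_e^{lb}\ge1$. The energy used, $c_e(t)$, is convex and nonincreasing in $t$ and may be negative. The SoC changes from $\beta$ to $\min\{B,\beta-c_e(t)\}$ and must stay nonnegative.

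**(A2)** We are given $h:V\to[0,B]$ with $c_e(t)\ge h(v)-h(u)$ for every edge $e=(u,v)$ and every allowed $t$.

**(A3)** The intensities satisfy $0\le\pi_v(\tau)\le\pi_{\max}$, and waiting is unrestricted.

Running times depend on $T$ only through $\log T$, so a tick can be very short. Assumption (A2) is conservation of energy, with $h$ the gravitational energy. For a 36-tonne truck with a 1 MWh battery, it allows about 10 km of relief.

Station $v$ has a continuous increasing charging curve $\Phi_v$. A *session* from SoC $\beta$ to $\beta'\ge\beta$ lasts $\Phi_v^{-1}(\beta')-\Phi_v^{-1}(\beta)$. If it starts at the real time $\theta$ and the charging efficiency is $\eta$, it emits

$$\frac1\eta\int_\beta^{\beta'}\pi_v\big(\theta+\Phi_v^{-1}(b)-\Phi_v^{-1}(\beta)\big)\,db. \tag{1}$$

A *stop* at a station during $[\tau,\tau']$ contains one session, possibly empty. The session starts no earlier than $\tau+t_w$, where $t_w\ge1$ is an integer overhead. The footprint of a trip is the sum of (1) over its sessions plus $\pi_0(\beta_0-\beta_d)_+$, where $\beta_d$ is the final SoC and $\pi_0\ge0$.

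For a fixed $k\ge1$, there are driving rules $j=2,\dots,k$. Rule $j$ allows at most $H_j$ ticks of driving between stops of length at least $r_j$. Examples are 8 hours between 30-minute breaks and 11 hours between 10-hour rests.

We count real arithmetic, an evaluation of $c_e$ or $\Phi_v^{-1}$, and a *charging query* as one operation each. A charging query asks for the earliest session at $v$ from $\beta$ to $\beta'$ that starts at or after a given time and emits at most a given amount. This one-dimensional problem also appears in [2]. For piecewise linear $\Phi_v$ and $\pi_v$, it is a piecewise quadratic inequality in the data of one station.

### A counter-based problem formulation

Vector inequalities, maxima and roundings are taken coordinatewise, and $\mathbf 1$ is the all-ones vector. At node $v$ we describe the truck by $k$ counters. The first is $y_1=(2B-\beta-h(v))/B$. For $j\ge2$, the counter $y_j$ is the fraction of allowance $j$ already used. With $\ell(v)=(1-h(v)/B,0,\dots,0)$, the constraints at $v$ become

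$$\ell(v)\le y\le\ell(v)+\mathbf 1. \tag{2}$$

In particular, $y\in[0,2]^k$. An *arc* is an edge $e=(u,v)$ together with a travel time $t$. Its *load* is the vector

$$\big((c_e(t)+h(u)-h(v))/B,\ t/H_2,\ \dots,\ t/H_k\big),$$

which is nonnegative by (A2).

A *plan* is a sequence of triples $(v,\tau,y)$ with integer $\tau$ and with $y$ satisfying (2). It starts at $o$ at time $0$ with $y\ge y^0$, where $y^0$ holds the initial counters, and it ends at $d$ by time $T$. Consecutive triples are joined in one of two ways:

- by an arc, with $\tau'\ge\tau+t$ and $y'\ge y+\text{load}$;
- by a stop, with $y'$ at least the counters that the stop produces from $y$.

The inequalities model overflow and allow pessimistic bookkeeping. A real truck can follow any plan. If it holds more charge than recorded, it omits the beginning of the next session, which cannot increase (1).

A plan is *$\varepsilon$-safe* if every triple has $y\ge\ell(v)+\varepsilon\mathbf 1$, and the inequalities at the start and after each stop hold with an extra $\varepsilon\mathbf 1$. Throughout, $0<\varepsilon\le1$. A *drive* is a sequence of one or more triples joined only by arcs. It is *safe* if all its triples have $y\ge\ell(v)+\varepsilon\mathbf 1$.

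### An algorithm with a priori guarantees

**The tracking game.** Given $k$, an integer $W\ge1$ and $0<\gamma\le1/(12k)$, let $D$ be the largest power of $1/2$ with

$$D\ln\big(13k^2(W+1)/D\big)\le\gamma^2, \tag{3}$$

and put $\delta=\gamma D$. Then $D\le\gamma^2$ and $1/D=O(\gamma^{-2}\log(kW/\gamma))$.

Take a geometric sequence of ratio $1+\gamma/3$ that starts at $\gamma/(13k^2)$ and stops before exceeding $\gamma(W+1)/D$. Round its terms down to multiples of $1/\lceil100k^2/\gamma^2\rceil$, and call the resulting set of prices $\Lambda$. For every $\xi\in[\gamma/(13k^2),\gamma(W+1)/D]$, some price lies in $[\xi/(1+\gamma),\xi]$.

A *reference* consists of integers $0\le\tau_0^*\le\dots\le\tau_p^*\le W$ and vectors $y_0^*\le\dots\le y_p^*$ in $[0,2]^k$. Cut its indices greedily into *blocks*: a block that starts at $b$ ends at the last index $b'$ with $y_{b'}^*\le y_b^*+D\mathbf 1$.

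A *follower* holds an index $i$ and an integer time $t\ge0$. It starts with $i=0$ and $t\le\tau_0^*$, and it stops on reaching $i=p$. It has two kinds of move.

- In a *search move*, it names $\lambda\in\Lambda^k$. An adversary returns an index $i'\ge i$ in the current block, a vector $c\in[0,2D]^k$ and a new time $t'$ with
$$t'+\lambda\cdot c\le t+(\tau_{i'}^*-\tau_i^*)+\lambda\cdot(y_{i'}^*-y_i^*). \tag{4}$$
The move is *complete* if $i'$ ends the block. Otherwise it is *heavy* if some $c_j>D$, and *interrupted* if not. Its *charge* is $c+\delta\mathbf 1$.
- After a complete move, it makes a *crossing* from $i$ to $i+1$, with a new time $t'\le t+\tau_{i+1}^*-\tau_i^*$. The charge is $y_{i+1}^*-y_i^*+\delta\mathbf 1$.

**Lemma 1.** *The follower can choose prices so that the following hold in every play with at most $\log_2W+2$ interrupted moves.*

*(a) After every move, $t\le\tau_i^*$.*

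*(b) There are fewer than $12k/D$ search moves.*

*(c) Any run of consecutive moves from index $i$ to index $i'$ has total charge at most $y_{i'}^*-y_i^*+90k\gamma\mathbf 1$.*

The algorithm does not know the reference. It tries all prices, and Lemma 1 identifies a successful sequence.

**States.** From now on, fix

$$\gamma=\frac{\varepsilon}{360k},\qquad \gamma'=\frac{\varepsilon}{1000},\qquad M=\lceil T/\gamma'\rceil\,\lceil100/\gamma'^2\rceil,\qquad W=2MT.$$

Let $D,\delta,\Lambda$ be those of the game with parameters $(k,W,\gamma)$. Write $\lfloor y\rfloor_\delta$ for rounding down to the grid $\delta\mathbb Z^k$, and put $\operatorname{up}(y)=\lfloor y\rfloor_\delta+\delta\mathbf 1$.

A *state* is a pair $(v,y)$ with $y$ on the grid and satisfying (2). The *start states* are those with $v=o$ and $y\ge y^0$. States are connected in two ways.

- A safe drive $(x_i,\tau_i^*,y_i^*)_{i=0}^p$ defines a *link* from $(x_0,\lfloor y_0^*-\frac\varepsilon2\mathbf 1\rfloor_\delta)$ to $(x_p,\lfloor y_p^*\rfloor_\delta)$, with duration $\tau_p^*-\tau_0^*$.
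- A *transition* from $(v,y)$ to $(v,y')$, for $v\in V_c$, is a stop. It charges from the SoC of $y$ to that of $y'$ if the latter is larger. It lasts at least $r_j$ for each $j\ge2$ with $y_j'<y_j$.

**Lemma 2.** *Every $\varepsilon$-safe plan yields a chain of links and transitions from a start state to a state at $d$. The chain uses the same time intervals as the plan's drives and stops. No stop emits more, and the final SoC is no smaller.*

There are too many links to list. The *drive engine* in Box 1 follows all of them implicitly. While its clock runs from $0$ to $W$, a caller may *open* states at the current time, depending on what has been reached so far.

> **Box 1 | The drive engine**
>
> Each state $s$ has a time $a(s)$, initially $\infty$, which never increases. Opening $s$ lowers $a(s)$ to the current time. When the clock equals $a(s)$, the state is *reached*. At that moment, all unreached states at the same node with larger counters are reached too.
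>
> After all events at time $\tau$, run the following *batch* for each power of two $\sigma\le W$ that divides $\tau$.
>
> 1. The *seeds* are the states with $\tau-\sigma<a(s)\le\tau$. Skip the batch if there are none. Otherwise start a fresh table with $A[s]=a(s)$ for each seed.
>
>    A state is *old* if $a(s)\le\tau-2\sigma$. An *offer* of time $t$ to $s$ is refused if $s$ is old or $t>\tau+2\sigma$. Otherwise it sets $A[s]\leftarrow\min\{A[s],t\}$.
>
> 2. Process the grid vectors $y$ that have table entries, in order of increasing coordinate sum.
>
>    **(a)** For each $\lambda\in\Lambda^k$, run Dijkstra's algorithm with labels (time $t$, load $c$) and key $t+\lambda\cdot c$. The sources are the entries $(u,y)$, with labels $(A[u,y],0)$. Use only arcs of load at most $D\mathbf 1$ and only nodes $x$ with
>    $$\ell(x)\le y\le\ell(x)+(1-3D)\mathbf 1. \tag{5}$$
>    When $x$ is settled with label $(t,c)$, offer $t$ to $(x,\operatorname{up}(y+c))$. Scan its outgoing arcs only if the offer is not refused and $c\le D\mathbf 1$.
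>
>    **(b)** For each entry $(u,y)$, edge $(u,v)$ and state $(v,y')$, find the least time $t$ of an arc on that edge with $\operatorname{up}(y+\text{load})\le y'$. If there is one, offer $A[u,y]+t$ to $(v,y')$.
>
> 3. For each entry $s$, set $a(s)\leftarrow\min\{a(s),\max\{A[s],\tau+1\}\}$.

The clock jumps from event to event. Offers always go to strictly larger grid vectors, so the entries at $y$ are final when $y$ is processed.

For a tolerance $\zeta>0$, put

$$L=\log(2nT/\varepsilon)+\log\big(2+B\pi_{\max}/(\eta\zeta)\big),$$

and let $P$ denote a quantity of size $(L/\varepsilon)^{O(k)}$. The second term of $L$ is needed only for Theorem 2 and Corollary 1.

**Proposition 1.** *The drive engine takes total time $mP$ and has two properties.*

*(a) A state reached at time $\tau$ comes with a drive to it from a state opened at some time $\tau_0$. The drive takes at most $\tau-\tau_0$.*

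*(b) If $s$ is reached by time $\tau_0$ and has a link of duration $w\le W-\tau_0$ to $s'$, then $s'$ is reached by time $\tau_0+w$.*

Our first theorem covers the fastest-trip problem of [1], by taking $f=\infty$. It also covers trips that charge only on carbon-free electricity, by taking $f=0$.

**Theorem 1.** *Assume (A1)–(A3) and let $f\in[0,\infty]$. Suppose that some $\varepsilon$-safe plan emits at most $f$ at each stop. In time $mP$ one can find a plan that emits at most $f$ at each stop and arrives no later than every such $\varepsilon$-safe plan.*

The main theorem treats the total footprint.

**Theorem 2.** *Assume (A1)–(A3). In each setting below, a deterministic algorithm returns a plan whenever a comparison plan exists. Its footprint is at most $(1+\varepsilon)F+\zeta$ for every comparison plan of footprint $F$.*

*(a) Suppose that each $\pi_v$ is constant between consecutive members of given integers $0=T_0<\dots<T_K=T$. The comparison plans are all $\varepsilon$-safe plans, and the time is $K^2mP$.*

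*(b) Let the intensities be arbitrary and let $1\le N\le T$. The comparison plans are the $\varepsilon$-safe plans with at most $N$ stops, and the time is $NmP$.*

When the length of a stop does not depend on the amount bought, we can compare with the true optimum. This is the gas station problem [7, 8] with a deadline and speed planning added.

**Corollary 1.** *Assume (A1)–(A3), $k=1$, $\pi_0=0$ and time-invariant intensities. Suppose that every session lasts at most one tick, also for an enlarged battery. Let the instance be feasible with optimal footprint $\mathrm{OPT}$. In time $m(L/\varepsilon)^{O(1)}$ one can find a plan for capacity $(1+\varepsilon)B$ and initial charge $\beta_0+\varepsilon B$ that meets the deadline and has footprint at most $(1+3\varepsilon)\mathrm{OPT}+\zeta$.*

### Discussion on model limitation

The best $\varepsilon$-safe plan can be much worse than the best plan, or may not exist, when a clean route is only barely feasible. The number of stops in our output is not restricted, even in Theorem 2(b). The driving rules count driving time only. Rules on elapsed time, such as the 14-hour duty window, are not covered. Neither are negative intensities or time-dependent traffic.

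## References

1. Su, J., Lin, Q. & Chen, M. Optimizing carbon footprint in long-haul heavy-duty E-Truck transportation. *Nat. Commun.* (2025). doi:10.1038/s41467-025-64792-2.
2. Su, J., Lin, Q., Chen, M. & Zeng, H. Minimizing carbon footprint for timely e-truck transportation: hardness and approximation algorithm. *Proc. IEEE CDC* (2023). arXiv:2308.09866.
3. Hassin, R. Approximation schemes for the restricted shortest path problem. *Math. Oper. Res.* **17**, 36–42 (1992).
4. Lorenz, D. H. & Raz, D. A simple efficient approximation scheme for the restricted shortest path problem. *Oper. Res. Lett.* **28**, 213–219 (2001).
5. Ashvinkumar, V., Bernstein, A. & Karczmarz, A. Faster approximation algorithms for restricted shortest paths in directed graphs. *Proc. SODA* (2025).
6. Ashvinkumar, V. A deterministic near-linear time approximation algorithm for restricted shortest paths in directed graphs. arXiv:2610.18337 (2026).
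7. Khuller, S., Malekian, A. & Mestre, J. To fill or not to fill: the gas station problem. *ACM Trans. Algorithms* **7** (2011).
8. Dorfman, D., Kaplan, H., Tarjan, R. E., Thorup, M. & Zwick, U. Minimum-cost paths for electric cars. arXiv:2403.16936 (2024).
9. Strehler, M., Merting, S. & Schwan, C. Energy-efficient shortest routes for electric and hybrid vehicles. *Transp. Res. B* **103**, 111–135 (2017).
10. Baum, M., Dibbelt, J., Gemsa, A., Wagner, D. & Zündorf, T. Shortest feasible paths with charging stops for battery electric vehicles. *Transp. Sci.* **53**, 1627–1655 (2019).
11. Arora, S., Hazan, E. & Kale, S. The multiplicative weights update method: a meta-algorithm and applications. *Theory Comput.* **8**, 121–164 (2012).
12. Chechik, S. & Zhang, T. Incremental single source shortest paths in sparse digraphs. *Proc. SODA* (2021).
13. Kyng, R., Meierhans, S. & Probst Gutenberg, M. Incremental SSSP for sparse digraphs beyond the hopset barrier. *Proc. STOC* (2022).
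14. Górkiewicz, A. & Karczmarz, A. On incremental approximate shortest paths in directed graphs. arXiv:2502.10348 (2025).

## Supplementary Information

### S1. Proof of Lemma 1

Call $g=\tau_i^*-t$ the *lead*. It is an integer, it is at most $W$, and it is initially nonnegative. For a search move, put

$$z=c-(y_{i'}^*-y_i^*)\in[-D,2D]^k.$$

By (4), the move changes the lead by at least $\lambda\cdot z$. A crossing does not decrease the lead.

*The price rule.* The follower keeps credits $\kappa_1,\dots,\kappa_k$, all initially equal to $\mu=D/(13k^2)$. Before a search move it picks $\lambda_j\in\Lambda$ with

$$\frac{\gamma\kappa_j}{(1+\gamma)D}\le\lambda_j\le\frac{\gamma\kappa_j}{D}.$$

After the move it replaces $\kappa_j$ by $\max\{\mu,\kappa_j+\lambda_jz_j\}$.

Consider an initial part of the play with $S\le12k/D$ search moves. Since $\kappa_j+\lambda_jz_j\ge(1-\gamma)\kappa_j>0$, taking the maximum adds at most $\mu$. Hence

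$$\sum_j\kappa_j-g\le k\mu(S+1)\le1.$$

The credits are positive, so $g>-1$, and therefore $g\ge0$. Also $\mu\le\kappa_j\le W+1$, so the required prices exist. This proves (a) on that part of the play.

*Excess load.* Let $x=\lambda_jz_j/\kappa_j$. Then $|x|\le2\gamma$ and $x\ge\gamma z_j/D-2\gamma^2$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, a search move changes $\ln\kappa_j$ by at least $\gamma z_j/D-6\gamma^2$.

Over any run of moves, $\ln\kappa_j$ increases by at most $\ln((W+1)/\mu)$, which is at most $\gamma^2/D$ by (3). Thus every run satisfies

$$\sum z_j\le\gamma+6\gamma DS. \tag{6}$$

*Number of moves.* From the start of one block to the start of the next, some coordinate of $y^*$ rises by more than $D$. So there are at most $2k/D$ crossings and at most $2k/D+1$ complete moves.

By (6), the sum of $c_j$ over all search moves is at most $2+\gamma+6\gamma DS$. So there are at most $k(2+\gamma+6\gamma DS)/D$ heavy moves. By (3), there are at most $\log_2W+2\le1/D$ interrupted moves. Adding the three counts gives

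$$DS\le4k+D+k\gamma+1+6k\gamma DS.$$

As $k\gamma\le1/12$, this gives $DS\le11k$. The count therefore never reaches the integer $12k/D$. This proves (b), and it proves (a) for the whole play.

*Charges.* Over any run, (6) is at most $73k\gamma$. The terms $\delta$ contribute at most $\delta(12k/D+2k/D)=14k\gamma$. This proves (c). ∎

### S2. Proof of Lemma 2

Replace each maximal drive of the plan, possibly a single triple, by its link. Since $\delta\le\varepsilon/2$ and the plan is $\varepsilon$-safe, both ends of each link satisfy (2), and the first link begins at a start state.

Consider a stop that begins with counters $y$ and produces counters $\bar y$. The chain arrives with $y^a=\lfloor y\rfloor_\delta\le y$. It leaves with some $y^b\ge\bar y+(\varepsilon/2-\delta)\mathbf 1\ge\bar y$.

The SoC interval that the transition must charge is therefore empty or contained in the interval that the plan charges. Charge it at exactly the times at which the plan does. By (1) and (A3), this emits no more.

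If $y_j^b<y_j^a$ for some $j\ge2$, then $\bar y_j<y_j$, so the plan's stop lasts at least $r_j$. The transition thus fits into the same interval. Finally, rounding the last counters down can only raise the final SoC. ∎

### S3. Proof of Proposition 1

**Property (a).** A search at $y$ scans only labels of load at most $D\mathbf 1$, so all its labels have load at most $2D\mathbf 1$. By (5), the counters $y+c$ satisfy (2) along every search path, and so does $\operatorname{up}(y+c)\le y+3D\mathbf 1$ at its end. Each search path is therefore a drive.

Step 2(b) appends one arc. Raising counters or delaying arrival preserves a drive. Predecessor pointers, together with the identity of the opened state at which each chain of pointers begins, give (a).

**Running time.** Suppose that $s$ has an entry in the batch $(\sigma,\tau)$. Then $s$ is not old, and after step 3 we have $a(s)\le\tau+2\sigma$. The final value of $a(s)$ therefore lies in $(\tau-2\sigma,\tau+2\sigma]$. Since $\tau$ is a multiple of $\sigma$, the state has entries in at most four batches per scale.

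A node is scanned only when one of its states has an entry. Within one batch, it is scanned at most once for each pair $(y,\lambda)$, and there are at most $(2/\delta+1)^k|\Lambda|^k=P$ such pairs. A node that is settled but not scanned is charged to its source entry or to the edge that labelled it. Step 2(b) costs $P$ per entry and outgoing edge.

It remains to handle parallel arcs. On one edge, the travel times with load at most $D\mathbf 1$ form an interval, and the key is convex on that interval. Binary search finds the best arc in $O(\log 2T)$ operations. The same holds for the arc in step 2(b). With tables stored sparsely, summing over states and scales gives time $mP$.

**Property (b).** Shift the safe drive that defines the link so that $\tau_0^*=\tau_0$, and use it as the reference in Lemma 1. If $p=0$, then $s'$ lies above $s$ at the same node and is reached no later than $s$. Assume $p\ge1$.

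We make the follower move through the computation. At index $i$ it occupies a state $(x_i,y)$, beginning with $s$.

*Entering a batch.* Suppose that the follower occupies a state $q$ at an index $i<p$, with $a(q)\le\tau_i^*$. Every arc takes at least one tick, so there is a power of two $\sigma\le W$ with

$$\sigma\le\tau_p^*-a(q)<2\sigma.$$

Let $\tau$ be the multiple of $\sigma$ in $[a(q),a(q)+\sigma)$. Then $q$ is a seed of the batch $(\sigma,\tau)$, and

$$\tau+1\le\tau_p^*<\tau+2\sigma. \tag{7}$$

The follower enters this batch. While it is there, its time is the table entry of its state.

*Search moves.* Given the price $\lambda$ named by the follower, consider the search for $(y,\lambda)$. We check below that all remaining nodes of the block satisfy (5). The arcs between them have load at most $D\mathbf 1$.

Let $i'\ge i$ be the first index of the block whose node is not scanned, or the end of the block if there is none. By induction along the drive, $x_{i'}$ is settled with a label $(t',c)$ that satisfies (4). The follower moves to $(x_{i'},\operatorname{up}(y+c))$. This move can be interrupted only if its offer is refused.

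*Crossings.* Using step 2(b), the follower moves to node $x_{i+1}$ with counters

$$\max\big\{\operatorname{up}(y+\text{load}),\ \lfloor y_{i+1}^*-\tfrac\varepsilon2\mathbf 1\rfloor_\delta\big\}, \tag{8}$$

where the load is that of the reference arc.

*Refused offers.* If an offer is accepted, the follower adopts the table entry of its new state. This entry is at most the offered time, so the move remains legal in the game.

Suppose instead that the new state $q'$ is old. All times in the batch exceed $\tau-\sigma$, so $a(q')$ is smaller than the offered time. The follower adopts $a(q')$. Unless it has reached index $p$, it then enters a new batch as above. By (7), $\tau_p^*-a(q')>2\sigma$, so the scale at least doubles. Hence the follower meets an old state at most $\log_2W+1$ times.

No offer on its route is refused for being too late. Up to and including the first such move, there would be at most $\log_2W+2$ interruptions. Lemma 1(a) and (7) would then bound the offered time by $\tau_p^*<\tau+2\sigma$, a contradiction.

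*The counters stay in range.* In each move, a coordinate $y_j$ either grows by at most the charge of the move, or is set to the second term of (8). At the start, it equals the corresponding value for index $0$. Apply Lemma 1(c) to the moves since it last took such a value. As $90k\gamma=\varepsilon/4$, we obtain after every move

$$y\le y_i^*-\tfrac\varepsilon4\mathbf 1. \tag{9}$$

Since $y^*$ is nondecreasing and $3D\le\varepsilon/4$, this gives the upper bound in (5) for all remaining nodes of the block.

Let the current block start at index $b$. By (8), or by the choice of $s$, we have $y\ge y_b^*-(\varepsilon/2+\delta)\mathbf 1$ throughout the block. The drive is safe, so each node $x_r$ of the block satisfies

$$\ell(x_r)\le y_r^*-\varepsilon\mathbf 1\le y_b^*+(D-\varepsilon)\mathbf 1\le y.$$

This is the lower bound in (5). The same two estimates show that (8) satisfies (2). By induction on the number of moves, every move described above is available.

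*Conclusion.* By Lemma 1(a) and (b), the follower reaches index $p$ with time at most $\tau_p^*$. Its state is either old, and so already reached, or has a table entry. In the second case, step 3 and (7) show that it is reached by time $\tau_p^*$. By (9), its counters are at most $\lfloor y_p^*\rfloor_\delta$. Thus $s'$ is reached by time $\tau_p^*=\tau_0+w$. ∎

### S4. Proof of Theorem 1

Run one engine and open the start states at time $0$. When a state at a station is reached, consider each transition out of it. One charging query, together with the required rest length, gives the earliest integer time at which the transition can end while emitting at most $f$. Open its target at that time.

By Proposition 1(a), every state at $d$ reached by time $T$ comes with a plan. Now take the chain given by Lemma 2 for a comparison plan. By induction, each of its states is reached no later than in the chain. For links this is Proposition 1(b), and for transitions it holds because waiting is allowed.

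Return the first plan that reaches $d$. There are at most $nP$ transitions, so the time is $mP$. ∎

### S5. Proof of Theorem 2

Fix a comparison plan and its chain from Lemma 2. Let $C^*$ be the carbon emitted by the plan's sessions. A plan has at most $T$ stops, so $C^*\le TB\pi_{\max}/\eta$. We try the $O(L)$ values $C=\zeta,2\zeta,4\zeta,\dots$ needed to pass this bound. One of them satisfies

$$C^*\le C\le\max\{2C^*,\zeta\}.$$

As in [2], we record earliest times for rounded amounts of carbon. The unit is $u=\gamma'C/K$ in part (a) and $u=\gamma'C/N$ in part (b). *Carbon level* $l$ stands for emissions of at most $lu$, where $0\le l\le2C/u$.

The *budgets* are the numbers $u\lceil(1+\gamma')^i\rceil$ for $i\ge0$, up to the first that is at least $C$. There are $O(L/\varepsilon)$ of them. Every amount $E\in[0,C]$ has a budget in $[E,(1+\gamma')E+2u]$.

At the end, we examine all guesses, all levels and all states at $d$ reached by time $T$. We return the plan that minimizes $lu+\pi_0(\beta_0-\beta_d)_+$. By Lemma 2, it suffices to reach the last state of the chain in time at a level with $lu\le(1+\varepsilon)C^*+\zeta$.

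**Part (b).** Run one engine for each level on a common clock. Proceed as in S4, but try each transition with every budget $R$ and open its target $R/u$ levels higher. The induction in S4 follows the chain and ends at a level with

$$lu\le(1+\gamma')C^*+2Nu\le(1+5\gamma')C^*+2\gamma'\zeta.$$

The middle expression is below $2C$, so all the levels used exist. There are $O(N/\varepsilon)$ levels, which gives time $NmP$.

**Part (a).** Here we cannot round carbon at every stop. We use Lemma 1 a second time, with carbon as the load.

A transition that lies within a given slot has a fixed emission and a fixed least integer duration. Call it, with these two numbers, a *slot transition*.

*Claim.* Fix a slot, a budget $R$ and integer start times for some states. In time $mP$ one can compute arrival times for states with two properties:

- Each arrival time is attained by drives and slot transitions that emit at most $(1+91\gamma')R$ in total.
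- If a chain of links and slot transitions leaves one of the given states at its start time, emits at most $R$ and ends by time $T$, then its last state receives an arrival time no later than the chain's.

*Proof of the claim.* Let $D',\delta',\Lambda'$ belong to the game with parameters $(1,T,\gamma')$. Links have load zero. The load of a slot transition is its emission divided by $R$, rounded up to a multiple of $1/\lceil T/\gamma'\rceil$. A chain as in the claim has at most $T$ stops, so its total load is at most $1+\gamma'$.

Keep a table $A'[s,z]$ for $z\in\delta'\mathbb Z\cap[0,1+91\gamma']$, with the start times at $z=0$. Let $\operatorname{up}'$ denote $\operatorname{up}$ for the grid $\delta'\mathbb Z$. Process $z$ in increasing order.

For each $\lambda\in\Lambda'$, run Dijkstra's algorithm on states, starting from the entries at $z$ with load zero. The key is time plus $\lambda$ times load. All keys are multiples of $1/M$, so $M$ times the key can serve as the clock of a fresh drive engine. In that engine, travel times are multiplied by $M$ and counter loads are unchanged.

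A state is settled when it is first produced by a start entry, by a relaxed transition or by the engine. In the last case, it inherits the load of the opened state given by Proposition 1(a). When a state is settled with key $q$ and load $c$, do the following:

- Offer the time $\lfloor q-\lambda c\rfloor$ to its entry at $\operatorname{up}'(z+c)$. The true arrival time is an integer of at most $q-\lambda c$, so this offer is attainable.
- If $c\le D'$, open the state in the engine and relax its slot transitions of load at most $D'$.

After these searches, apply every slot transition directly to every entry at $z$, and offer the result at $\operatorname{up}'(z+\text{load})$. The output for $s$ is $\min_zA'[s,z]$. Each entry at $z$ is attained with load at most $z$, which gives the first property. There are $(L/\varepsilon)^{O(1)}$ searches, each taking time $mP$.

For the second property, use the chain's times and cumulative loads as the reference in Lemma 1. Along the rest of a block, the keys to be matched are at most $T+\lambda D'\le2T$, which lies within the engine's horizon. Proposition 1(b) gives the usual shortest path inequality across each link that leaves an opened state. Direct relaxation gives it across each transition.

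So (4) holds at the first state of the block that is settled with load above $D'$, or else at the end of the block. No move is interrupted. A step between blocks has positive load, so it is a transition and is applied directly. By Lemma 1, the follower reaches the end of the chain in time, with $z\le1+\gamma'+90\gamma'$. This proves the claim.

*The phases.* Keep a table $X[s,l]$ of earliest known times, with the start states at time $0$ and level $0$. For $i=1,\dots,K$, perform two steps.

1. For every level $l$ and budget $R$, apply the claim to slot $i$ with start times $\max\{X[s,l],T_{i-1}\}$. Record the arrival times that are at most $T_i$ at level $l+\lceil(1+91\gamma')R/u\rceil$. All stops on these routes lie within the slot, so their emissions are correctly counted.
2. For every level $l$, run an engine without stops from the times $X[\cdot,l]$ and record its results at level $l$. Also try every transition with every budget $R$, using a charging query, and record the result at level $l+R/u$.

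Assign each link and transition of the comparison chain to the slot $[T_{i-1},T_i)$ in which it starts, with the last slot including $T$. All those assigned to slot $i$ end by $T_i$, except possibly the last.

Suppose that those ending by $T_i$ emit $E$ in total. Step 1 follows them without delay and increases the recorded carbon by at most

$$(1+91\gamma')\big((1+\gamma')E+2u\big)+u\le(1+93\gamma')E+4u.$$

Step 2 follows the remaining link or transition, if there is one. If it emits $E'$, the increase is at most $(1+\gamma')E'+2u$.

By induction over the slots, the end of the chain is reached in time at a level with

$$lu\le(1+93\gamma')C^*+6Ku\le(1+105\gamma')C^*+6\gamma'\zeta.$$

The middle expression is below $2C$, so all the levels used exist. The last expression is at most $(1+\varepsilon)C^*+\zeta$. There are $K$ phases and $O(K/\varepsilon)$ levels, which gives time $K^2mP$. ∎

### S6. Proof of Corollary 1

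Put $b=\varepsilon B/4$, $B'=(1+\varepsilon)B$ and $\varepsilon'=\varepsilon b/B'$. Take an optimal plan for capacity $B$.

List the energy it buys in order of purchase, cut it into lots of size $b$, and drop the last lot if it is incomplete. Buy each lot at the cheapest of the stops that contributed to it. The footprint does not increase. Between stops, the cumulative amount bought changes by at most $b$. Keep all travel times and all amounts of discarded energy, and replace stops that no longer buy anything by waiting.

Record the initial SoC as $\beta_0+b$. The recorded SoC then stays in $[0,B+2b]$.

At each remaining stop, buy a further $\varepsilon b=\varepsilon'B'$ and write it off. Each such stop already buys at least $b$, so the footprint grows by a factor of at most $1+\varepsilon$. The SoC never exceeds $B+2b+\varepsilon b\le B'$, and no stop becomes longer.

The result is an $\varepsilon'$-safe plan for capacity $B'$ and initial charge $\beta_0+\varepsilon B$. Apply Theorem 2(a) with $K=1$ and accuracy $\varepsilon'$, noting that $\varepsilon^2/8\le\varepsilon'\le\varepsilon$. The plan returned has footprint at most

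$$(1+\varepsilon)^2\,\mathrm{OPT}+\zeta\le(1+3\varepsilon)\mathrm{OPT}+\zeta.\qquad∎$$
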